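# The graphs of decomposable context-specific models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graphs of decomposable graphical models are the chordal graphs, or in directed form the perfect DAGs. We ask which graphs describe the ordinary conditional independence relations of decomposable context-specific models. We prove that recognizing these graphs is NEXP-complete, in both the directed and the undirected case, and for binary or unrestricted state spaces. Consequently, neither membership nor non-membership has certificates checkable in polynomial time. Deciding whether a context-specific model has a decomposable cover inside a given graphical model is also NEXP-complete. In contrast, we characterize the collections of perfect DAGs that occur together at the outcomes of one such model: every maximal clique of each DAG must be connected in all the others.

## 1. Introduction

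A graphical model records conditional independence (CI) relations among random variables $X_1,\dots,X_p$ by the missing edges of a graph. The model is decomposable when the graph is chordal or, in the directed setting, a perfect directed acyclic graph (DAG) [L96]. These graphs are very well understood. A perfect elimination ordering certifies that a graph is chordal, a chordless cycle certifies that it is not, and chordality can be tested in linear time [RTL76]. The associated independence structures also have axiomatic characterizations [dC96].

A context-specific independence (CSI) relation is only required to hold for particular values of the conditioning variables. Such relations can be encoded by tree-structured conditional probability tables [BFGK96], labeled DAGs [PNKC15], staged trees [SA08] and CStrees [DS22]. Duarte and Solus proved that a DAG is perfect exactly when its staged tree is *balanced* [DS21]. This led Alexandr, Duarte and Vill to define a *decomposable context-specific model*, or *decomposable CSmodel*, as the model $\mathcal M(\mathcal T)$ of a balanced CStree $\mathcal T$ [ADV24].

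The ordinary CI relations of $\mathcal M(\mathcal T)$ determine two graphs: the *empty context DAG* $G_\varnothing(\mathcal T)$ and the undirected *Markov network* $H(\mathcal T)$. We call a DAG or an undirected graph *realizable* if it arises in this way from a balanced CStree. For $p=3$ every realizable DAG is perfect [ADV24, Theorem 3.2]. This fails for $p=4$, and a realizable DAG can need $p-3$ rounds of directed moralization to become perfect [ADV24, Examples 3.6 and 5.17]. These examples raise the question of which graphs are realizable. To our knowledge it has not been studied beyond these cases. Our main theorem determines its complexity.

**Theorem 1.1.** *Deciding whether a DAG is realizable is NEXP-complete. So is deciding whether an undirected graph is realizable. Both statements remain true if all variables are required to be binary.*

Here NEXP denotes nondeterministic exponential time, and the input is just the list of vertices and edges. It follows, without any unproved hypothesis, that these problems lie neither in NP nor in coNP. Thus neither elimination orderings nor chordless cycles have an efficiently checkable analogue for realizable graphs.

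The same construction applies to triangulation. For a DAG model with a fixed ordering, directed moralization produces the smallest decomposable model containing it. One can therefore decide in polynomial time whether given pairwise CI relations can be kept when passing to a decomposable model. For CStrees this task is intractable.

**Theorem 1.2.** *Let $\mathcal S$ be a binary CStree, given by the list of its stage-defining contexts, and let $H$ be an undirected graph. Deciding whether some decomposable CSmodel $\mathcal M$ satisfies $\mathcal M(\mathcal S)\subseteq\mathcal M\subseteq\mathcal M(H)$ is NEXP-complete. This holds whether or not $\mathcal M$ must use the variable ordering of $\mathcal S$.*

The classical problem with a free ordering is the chordal sandwich problem, which is NP-complete [BFW92, S92].

Our proofs use the *local DAG* at an outcome, which joins each variable to the variables defining its stage at that outcome. Graphs that vary with the outcome are a standard device for context-specific models [BFGK96, ESB13, PNKC15]. For a balanced CStree the local DAGs are perfect, and their union is $G_\varnothing(\mathcal T)$. Although the possible unions are hard to recognize, a simple pairwise criterion tells which local DAGs can coexist.

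**Theorem 1.3.** *Let $D^1,\dots,D^m$, $m\ge2$, be perfect DAGs on $[p]$ with topological ordering $1,\dots,p$. They all occur as local DAGs of one balanced CStree if and only if every maximal clique of each $D^a$ induces a connected subgraph of each $D^b$. In that case $m$ states per variable suffice.*

The tool behind Theorem 1.3 also settles realizability for a class that contains all the non-perfect examples of [ADV24] mentioned above.

**Theorem 1.4.** *Let $G$ be a DAG in which every vertex with two non-adjacent parents is a sink. Then $G$ is realizable if and only if, for every vertex $k$, any two non-adjacent parents of $k$ have a common neighbor in $\mathrm{pa}(k)$.*

Section 2 recalls the definitions and develops the properties of local DAGs that we need. Section 3 proves Theorems 1.3 and 1.4. Section 4 proves Theorems 1.1 and 1.2 and does not depend on Section 3. We use standard facts on chordal graphs, for which we refer to [L96].

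## 2. Preliminaries

### 2.1. Notation

Each variable $X_i$ has $d_i\ge 2$ states, and $\mathcal R$ is the joint state space. Binary variables take the values $0,1$. A *context* $c$ is an element of $\mathcal R_C$ for some $C\subseteq[p]$. We call $C=\mathrm{supp}(c)$ its *support*, and the set $[c]$ of outcomes extending $c$ its *cube*. Two contexts are *compatible* if they agree on the intersection of their supports. In that case $c\wedge c'$ denotes their common extension to the union of the supports.

Edges of a DAG point from smaller to larger vertices. Neighbors, cliques, paths and connectivity refer to the skeleton. A DAG is *perfect* if every parent set is a clique. Its skeleton is then chordal, and

$$\text{the largest vertex of an induced path in a perfect DAG is an endpoint,}\tag{1}$$

since otherwise that vertex would have two non-adjacent parents.

### 2.2. CStrees and their graphs

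A CStree $\mathcal T$ consists of a partition of $\mathcal R_{[k-1]}$ into cubes for each $k\in[p]$. These cubes are the *stages* of $X_k$. For $\mathbf x\in\mathcal R$, let $P_k(\mathbf x)\subseteq[k-1]$ be the support of the context defining the stage that contains $\mathbf x_{[k-1]}$. Then

$$\mathbf y_{P_k(\mathbf x)}=\mathbf x_{P_k(\mathbf x)}\quad\Longrightarrow\quad P_k(\mathbf y)=P_k(\mathbf x).\tag{2}$$

Conversely, any maps $P_k\colon\mathcal R\to 2^{[k-1]}$ satisfying (2) define a CStree.

There is one label for each stage of $X_k$ and each value of $X_k$. We write $\theta_k(\mathbf x)$ for the label selected by $\mathbf x$. The model $\mathcal M(\mathcal T)$ consists of the distributions $f(\mathbf x)=\prod_k\theta_k(\mathbf x)$, where the labels take positive values summing to one within each stage. For $v\in\mathcal R_{[j]}$ put
$$t(v)=\sum_{\mathbf x\in[v]}\ \prod_{m>j}\theta_m(\mathbf x),$$
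a polynomial in the labels. The tree is *balanced* if $t(vr)\,t(wr')=t(vr')\,t(wr)$ whenever $v,w$ lie in the same stage of some $X_j$ and $r,r'$ are values of $X_j$.

A stage of $X_k$ with context $\mathbf x_C$ encodes the statement $X_k\perp X_{[k-1]\setminus C}\mid X_C=\mathbf x_C$. Let $\mathcal J(\mathcal T)$ be the closure of these statements under the CSI axioms [ADV24, Section 2.5]. All statements in $\mathcal J(\mathcal T)$ hold in the model. The *empty context DAG* $G_\varnothing(\mathcal T)$ is the minimal I-MAP of its CI statements: for $i<k$, the edge $i\to k$ is absent exactly when $X_k\perp X_i\mid X_{[k-1]\setminus\{i\}}$ belongs to $\mathcal J(\mathcal T)$.

In the *Markov network* $H(\mathcal T)$, the edge $ij$ is absent exactly when $X_i\perp X_j\mid X_{[p]\setminus\{i,j\}}$ holds throughout $\mathcal M(\mathcal T)$. If $\mathcal M(H)$ denotes the positive distributions that are Markov to an undirected graph $H$, then $\mathcal M(\mathcal T)\subseteq\mathcal M(H)$ if and only if $H(\mathcal T)\subseteq H$.

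### 2.3. Local DAGs

**Definition 2.1.** The *local DAG* $D_{\mathbf x}$ of $\mathcal T$ at $\mathbf x\in\mathcal R$ has parent sets $P_1(\mathbf x),\dots,P_p(\mathbf x)$. Its skeleton $\Gamma_{\mathbf x}$ is the *local graph*.

**Example 2.2.** The tree in [ADV24, Example 3.6] has $P_2=P_3=\{1\}$. Moreover $P_4(\mathbf x)=\{1,2\}$ if $x_1=0$, and $P_4(\mathbf x)=\{1,3\}$ if $x_1=1$. Both local DAGs are perfect, but their union is not.

**Lemma 2.3.** *Suppose that all local DAGs of $\mathcal T$ are perfect. In (a) and (b), let $\mathbf x,\mathbf y$ differ only in coordinate $m$.*

*(a) If $m$ is not a neighbor of $i$ in $\Gamma_{\mathbf x}$ (possibly $m=i$), then $i$ has the same neighbors in $\Gamma_{\mathbf x}$ and $\Gamma_{\mathbf y}$.*

*(b) If $ij$ is an edge of exactly one of $\Gamma_{\mathbf x},\Gamma_{\mathbf y}$, then $m$ is a common neighbor of $i$ and $j$ in both.*

*(c) For $U\subseteq[p]$, the partition of $U$ into the components of $\Gamma_{\mathbf x}[U]$ does not depend on $\mathbf x_U$.*

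*Proof.* By (2), if $m$ is missing from one of $P_l(\mathbf x),P_l(\mathbf y)$, then these sets are equal. This proves (a) for $i=m$.

Now let $i\ne m$ be non-adjacent to $m$ in $\Gamma_{\mathbf x}$, and hence also in $\Gamma_{\mathbf y}$. Then $P_i(\mathbf x)=P_i(\mathbf y)$. If one of $P_l(\mathbf x),P_l(\mathbf y)$ contains $i$, then by perfectness it omits $m$, so the two sets are equal. This proves (a), and (b) follows.

For (c), change one coordinate $m\in U$. By (b), the ends of any edge that appears or disappears are joined through $m$ in both graphs. ∎

The next lemma is an outcome-by-outcome form of [DS21, Theorem 3.1].

**Lemma 2.4.** *A CStree is balanced if and only if all its local DAGs are perfect.*

*Proof.* Let $\mathcal T$ be balanced, and suppose that $i<j$ lie in $P_l(\mathbf x)$ while $i\notin P_j(\mathbf x)$. Choose new values for the coordinates $i$ and $j$. Let $\mathbf x^i,\mathbf x^j,\mathbf x^{ij}$ arise from $\mathbf x$ by making the indicated changes. Balancedness gives
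$$t(\mathbf x_{[j]})\,t(\mathbf x^{ij}_{[j]})=t(\mathbf x^i_{[j]})\,t(\mathbf x^j_{[j]}).$$
Set to zero all labels $\theta_m(\mathbf y)$ with $m>j$ and $y_m\ne x_m$. Each of the four factors becomes a monomial. Comparing them shows that $\theta_l(\mathbf x)$ equals $\theta_l(\mathbf x^i)$ or $\theta_l(\mathbf x^j)$. This contradicts $i,j\in P_l(\mathbf x)$.

Conversely, suppose all local DAGs are perfect. We must show that $t(vr)/t(vr')$ is constant as $v$ ranges over a stage of $X_j$. It suffices to vary one coordinate $i<j$ that is not fixed by the stage. Put $U=\{i,j,j+1,\dots,p\}$ and consider the outcomes $\mathbf x$ agreeing with $v$ outside $U$.

By (1), the vertices $i$ and $j$ lie in different components of $\Gamma_{\mathbf x}[U]$. Let $A$ be the component of $i$ and let $B=U\setminus A$. By Lemma 2.3(c), these sets do not depend on $\mathbf x_U$. For $m>j$, the label $\theta_m(\mathbf x)$ is therefore independent of $\mathbf x_B$ if $m\in A$, and of $\mathbf x_A$ if $m\in B$. Hence $t(\mathbf x_{[j]})$ is a product of a factor depending only on $x_i$ and a factor depending only on $x_j$. The claim follows. ∎

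**Lemma 2.5.** *Every CStree satisfies $G_\varnothing(\mathcal T)=\bigcup_{\mathbf x}D_{\mathbf x}$ and $H(\mathcal T)\supseteq\bigcup_{\mathbf x}\Gamma_{\mathbf x}$. If $\mathcal T$ is balanced, the inclusion is an equality.*

*Proof.* Let $i<k$. If $i\notin P_k(\mathbf x)$ for all $\mathbf x$, then weak union, specialization and absorption yield $X_k\perp X_i\mid X_{[k-1]\setminus\{i\}}$ from the stage statements. If $i\in P_k(\mathbf x)$ for some $\mathbf x$, changing $x_i$ changes the stage, so this statement fails in the model. This proves the first claim.

In the notation of the previous proof, $X_i\perp X_j\mid X_{[p]\setminus\{i,j\}}$ says that
$$f(\mathbf x)f(\mathbf x^{ij})=f(\mathbf x^i)f(\mathbf x^j)\tag{3}$$
for all $\mathbf x$ and all new values. If $i\in P_j(\mathbf x)$, the label $\theta_j(\mathbf x)$ occurs only on the left. Letting it tend to zero while the other labels stay bounded away from zero violates (3).

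Finally, let $\mathcal T$ be balanced and let $ij$ belong to no local graph. For each $m$, every clique $P_m(\mathbf y)\cup\{m\}$ omits $i$ or $j$. So among the four outcomes in (3), each shares its label $\theta_m$ with one that differs from it in a single coordinate. Thus $\theta_m$ is independent of $x_i$ or of $x_j$ on these four outcomes, and (3) holds factor by factor. ∎

**Definition 2.6.** A context $c$ is *complete* for $\mathcal T$ if $\mathrm{supp}(c)$ is a clique of $\Gamma_{\mathbf y}$ for every $\mathbf y\in[c]$.

If $\mathcal T$ is balanced, then (2) and Lemma 2.4 show that the restrictions of $\mathbf x$ to $P_k(\mathbf x)$ and to $P_k(\mathbf x)\cup\{k\}$ are complete.

**Lemma 2.7.** *If $\mathcal T$ is balanced, then every maximal clique of a local graph is connected in every local graph.*

*Proof.* A maximal clique $K$ of $\Gamma_{\mathbf x}$ equals $P_k(\mathbf x)\cup\{k\}$ for $k=\max K$, so $\mathbf x_K$ is complete. Given $\mathbf y$, replacing $\mathbf y_K$ by $\mathbf x_K$ makes $K$ a clique. By Lemma 2.3(c), $K$ was already connected in $\Gamma_{\mathbf y}$. ∎

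## 3. Combinatorial criteria for realizability

We begin with examples of what can and cannot be realized.

**Example 3.1.** Every DAG $G$ is an induced subgraph of a realizable DAG. Add a first variable $X_0$ with a state for each edge of $G$, and at least two states in all. In the state corresponding to $i\to j$, put $P_j=\{0,i\}$. In all other cases put $P_k=\{0\}$. All local DAGs are perfect.

**Example 3.2.** The perfect DAGs $1\to2\to3$ and $2\leftarrow1\to3$ never occur in the same balanced CStree, because the maximal clique $\{2,3\}$ of the first is disconnected in the second. This agrees with the classification for three variables in [ADV24, Proposition 3.4].

### 3.1. Partitions into complete contexts

To add a variable to a balanced CStree, we need a partition of its state space into cubes of complete contexts. The next lemma supplies such partitions. Its proof is the usual passage to reduced costs in dynamic programming; compare [MRC90].

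**Lemma 3.3.** *Let $\mathcal T$ be balanced, and let $\Lambda$ be the group of functions on $\mathcal R$ generated by the indicators $\mathbf 1_{[c]}$ of complete contexts. If $E\subseteq\mathcal R$ and $\mathbf 1_E\in\Lambda$, then $E$ is a disjoint union of cubes of complete contexts.*

*Proof.* We show by induction on $p$ that every nonnegative $f\in\Lambda$ is a sum of such indicators. For $f=\mathbf 1_E$, the cubes in this sum are necessarily disjoint. The case $p=0$ holds because the empty context is complete.

Let $\Lambda'$ be the corresponding group for the first $p-1$ variables. Let $c$ be complete with $p\in\mathrm{supp}(c)$. Then $\mathrm{supp}(c)\setminus\{p\}\subseteq P_p(\mathbf y)$ for all $\mathbf y\in[c]$. Hence $[c]$ is a disjoint union of sets $S\times\{r\}$, where $S$ is a stage of $X_p$. We can therefore write
$$f=f'+\sum_{S,r}n_{S,r}\mathbf 1_{S\times\{r\}},\qquad f'\in\Lambda',\quad n_{S,r}\in\mathbb Z.$$
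Each $\mathbf 1_S$ lies in $\Lambda'$. Moving multiples of these functions into $f'$, we may assume $\min_r n_{S,r}=0$ for every $S$. Then $f'=\min_{x_p}f\ge0$, and the induction hypothesis applies to $f'$. Each $S\times\{r\}$ is the cube of a complete context, so we are done. ∎

### 3.2. Collections of perfect DAGs

*Proof of Theorem 1.3.* Necessity is Lemma 2.7. For sufficiency, give every variable the states $1,\dots,m$. We construct a balanced CStree whose local DAG at $(b,\dots,b)$ is $D^b$.

Let $S^b_k$ be the parent set of $k$ in $D^b$, and let $\sigma^b_k$ be the context with support $S^b_k$ and all entries equal to $b$. Let $A^b_k$ be the component of $k$ in the subgraph of $D^b$ induced on $\{k,\dots,p\}$. A vertex $i\notin A_k^b$ with a neighbor in $A^b_k$ satisfies $i<k$. Applying (1) to a shortest path from $i$ to $k$ in $A_k^b\cup\{i\}$ gives $i\in S^b_k$. Thus all outside neighbors of $A^b_k$ lie in $S^b_k$.

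Call a context $c$ *admissible* if the following holds for all $b$ and $k$:

> if $c$ is compatible with $\sigma^b_k$ and $\mathrm{supp}(c)$ meets $A^b_k$, then $\mathrm{supp}(c)\subseteq A^b_k\cup S^b_k$.

Admissible contexts have three properties.

(i) *Deleting or changing the entry with the largest index $j$ preserves admissibility.* Suppose the new context is compatible with $\sigma_k^b$ and its support meets $A^b_k$. Then $j\ge k$, so $j\notin S^b_k$. The old context is therefore also compatible with $\sigma^b_k$, and its support lies in $A^b_k\cup S^b_k$.

(ii) *If $c,c'$ are admissible, compatible, and have the same largest index $j$, then $c\wedge c'$ is admissible.* Suppose that $c\wedge c'$ is compatible with $\sigma^b_k$ and that, say, $\mathrm{supp}(c)$ meets $A^b_k$. Then $j\ge k$ and $j\in A^b_k\cup S^b_k$, so $j\in A^b_k$. Hence both supports meet $A^b_k$, and both lie in $A^b_k\cup S^b_k$.

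(iii) *The context with support $F=S^a_l\cup\{l\}$ and all entries equal to $a$ is admissible.* For $b=a$, this holds because $F$ is a clique of $D^a$. Let $b\ne a$, and choose a maximal clique $K\supseteq F$ of $D^a$. Then $F=K\cap[l]$. By hypothesis $K$ is connected in $D^b$, so by (1) the same is true of $F$. Compatibility with $\sigma^b_k$ means that $F\cap S^b_k=\varnothing$. If such an $F$ meets $A^b_k$, it is contained in $A^b_k$.

We now construct the stages of $X_1,X_2,\dots$ in turn. After step $k$, the tree on $X_1,\dots,X_k$ will be balanced, and every admissible context supported in $[k]$ will be complete for it.

Let $\mathcal D_k$ be the set of contexts supported in $[k-1]$ that become admissible when a value of $X_k$ is appended. By (i), the choice of this value is irrelevant, and the members of $\mathcal D_k$ are themselves admissible. By induction they are complete. The set $\mathcal D_k$ contains the empty context. By (ii) it is closed under $\wedge$, and by (iii) it contains every $\sigma^b_k$.

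Call two elements of $\mathcal R_{[k-1]}$ equivalent if they extend the same members of $\mathcal D_k$. The indicator of a class is a product of functions $\mathbf 1_{[c]}$ and $1-\mathbf 1_{[c]}$ with $c\in\mathcal D_k$. Expanding, we get an integer combination of indicators of members of $\mathcal D_k$. By Lemma 3.3, each class splits into cubes of complete contexts.

If $c\in\mathcal D_k$ is compatible with $\sigma^b_k$, then admissibility and $k\in A^b_k$ give $\mathrm{supp}(c)\subseteq S^b_k$. Hence $[\sigma^b_k]$ is a single class. We keep these classes whole, split the others, and take the resulting cubes as the stages of $X_k$.

All stage contexts are complete, so the extended tree is balanced by Lemma 2.4. Also $P_k(b,\dots,b)=S^b_k$. Finally, for $c\in\mathcal D_k$ the cube $[c]$ is a union of stages, so $\mathrm{supp}(c)\subseteq P_k(\mathbf y)$ for all $\mathbf y\in[c]$. Thus the admissible contexts with largest index $k$ are complete, which finishes the induction. ∎

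### 3.3. DAGs that are perfect away from their sinks

*Proof of Theorem 1.4.* Let $G=G_\varnothing(\mathcal T)$ with $\mathcal T$ balanced, and let $i,j$ be non-adjacent parents of $k$. Choose $\mathbf x,\mathbf y$ with $i\in P_k(\mathbf x)$ and $j\in P_k(\mathbf y)$. These two cliques are distinct, so the corresponding stages are disjoint. Disjoint cubes have intersecting supports, and any vertex of $P_k(\mathbf x)\cap P_k(\mathbf y)$ is a common neighbor of $i$ and $j$.

For the converse, give each variable $p+1$ states. If $\mathrm{pa}(k)$ is a clique, put $P_k(\mathbf x)=\mathrm{pa}(k)$ for all $\mathbf x$. This covers all vertices that are not sinks. For any remaining $k$, the DAG $G'=G[\mathrm{pa}(k)]$ is perfect, has diameter two, and is a subgraph of every local DAG.

We claim that any two maximal cliques of $G'$ intersect. In a junction tree of $G'$, they lie on a path between two leaves. Each of these leaves contains a vertex belonging to no other maximal clique. These two vertices are non-adjacent, so they have a common neighbor. This neighbor lies in both leaves, and hence in every clique on the path.

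Let $K_1,\dots,K_q$ be the maximal cliques of $G'$, so $q\le p$. Let $c_a$ be the context with support $K_a$ and all entries equal to $a$. By the claim, the cubes $[c_a]\subseteq\mathcal R_{\mathrm{pa}(k)}$ are pairwise disjoint. Lemma 3.3, applied to the CStree of $G'$, splits their complement into cubes supported on cliques of $G'$. Use all these contexts to define the stages of $X_k$. Then every $P_k(\mathbf x)$ is a clique of $G'$, and these sets cover $\mathrm{pa}(k)$. Lemmas 2.4 and 2.5 complete the proof. ∎

**Example 3.4.** The assumption on sinks cannot be dropped. Take the union of the two DAGs in Example 2.2 and add a vertex $5$ with parents $2,4$. The condition on common neighbors still holds. In a realization, any two sets $P_5(\mathbf x)$ are equal or intersect, so one of them is $\{2,4\}$. This stage context is complete, so $2\to4$ lies in every local DAG by Lemma 2.3(c). A local DAG containing $3\to4$ is then not perfect.

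## 4. The complexity of realizability

### 4.1. Setup

A *dependency quantified Boolean formula* $\Phi$ consists of universal variables $W$, existential variables $Y$, a set $W_y\subseteq W$ for each $y\in Y$, and a set of clauses. We write a clause as the partial assignment it forbids,
$$\xi_1=\beta_1,\ \dots,\ \xi_q=\beta_q,\tag{4}$$
with distinct $\xi_i\in W\cup Y$. The formula is *true* if there are functions $F_y\colon\{0,1\}^{W_y}\to\{0,1\}$ such that every $\sigma\in\{0,1\}^W$, extended by $\sigma(y)=F_y(\sigma|_{W_y})$, avoids all the forbidden assignments. Deciding truth is NEXP-complete [PRA01]. Clause form is no restriction, since auxiliary existential variables may depend on all of $W$.

We assume $Y\neq\varnothing$. We also add a universal variable $w_0$ to $W$ and to every $W_y$, and append $w_0=0$ to every list (4). This does not affect truth. It ensures that, for a true formula, all $F_y$ can be chosen non-constant.

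We construct a DAG $G_\Phi$ with skeleton $H_\Phi$. In any realization, each variable $\xi$ will act as a switch that connects a vertex $o_\xi$ to one of two vertices $\xi^0,\xi^1$. A violated clause will allow these connections to be assembled into a chordless cycle.

**Basic vertices.** Put
$$O=\{o_\xi:\xi\in W\cup Y\},\qquad L=\{\xi^0,\xi^1:\xi\in W\cup Y\},\qquad S^\varepsilon=\{s^\varepsilon_y:y\in Y\}\quad(\varepsilon=0,1).$$
Let $Q=Z\cup W\cup S^0\cup S^1$, where $Z$ is defined below. We also use a vertex $k_y$ for each $y\in Y$, and six vertices $\hat u,u^0,u^1,\hat v,v^0,v^1$.

**Links.** A *link* $e$ has two ends $\ell_e,\ell'_e$ and a control set $K_e$. It contributes one new vertex $g_e$. There are four types.

| Type | One link for each | $(\ell_e,\ell'_e)$ | $K_e$ |
|---|---|---|---|
| I | $w\in W$, $\beta\in\{0,1\}$ | $(o_w,w^\beta)$ | $\{w\}$ |
| II | $y\in Y$ | $(s_y^0,k_y)$ | $\{s^1_y\}$ |
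| III | $y\in Y$, $\varepsilon\in\{0,1\}$ | $(o_y,v^\varepsilon)$ | $Z_e\cup\{s_y^{1-\varepsilon},y^0,y^1\}$ |
| IV | clause (4) and pair in (5) | that pair | $Z_e$ |

The pairs belonging to the clause (4) are
$$(u^0,o_{\xi_1}),\ (\xi_1^{\beta_1},o_{\xi_2}),\ \dots,\ (\xi_{q-1}^{\beta_{q-1}},o_{\xi_q}),\ (\xi_q^{\beta_q},u^1).\tag{5}$$

Divide the links of types III and IV into *groups*, one for each value of $\varepsilon$ and one for each clause. The set $Z$ has a vertex $z_e$ for each of these links, and a vertex $z_{ee'}=z_{e'e}$ for each pair of them in different groups. Let $Z_e$ consist of $z_e$ and all the $z_{ee'}$. Within a group, the sets $Z_e$ are pairwise disjoint.

**Pins.** The following pairs are called *pinned*:
$$\{g_e,\ell_e\},\qquad\{k_y,o_y\},\qquad\{\hat u,u^\varepsilon\},\qquad\{\hat v,v^\varepsilon\},\qquad\{\hat v,s_y^\varepsilon\},$$
for all $e$, $y$ and $\varepsilon$. For each pinned pair we add two new vertices, its *pins*.

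**Edges.** Order the vertices by the rows of the following table, and arbitrarily within each row.

| Vertices | Parents in $G_\Phi$ |
|---|---|
| $Q$ | all earlier vertices |
| $\hat u,\hat v$ | $Q$ |
| $u^0,u^1$ | $Q\cup\{\hat u\}$ |
| $L$ | $Q\cup\{\hat v,u^0,u^1\}$ and the earlier vertices of $L$ |
| $v^\varepsilon$ | $(Q\setminus S^\varepsilon)\cup\{\hat v\}\cup L$ |
| $o_\xi$ | $Q\cup\{u^0,u^1\}\cup L$, the earlier vertices of $O$, and also $v^0,v^1$ if $\xi\in Y$ |
| $k_y$ | $W_y\cup\{s_y^0,s_y^1,y^0,y^1,o_y\}$ |
| $g_e$ | $K_e\cup\{\ell_e,\ell'_e\}$ |
| pins | the corresponding pinned pair |

The DAG $G_\Phi$ can be computed in polynomial time. We call the edges at the pins and the edges $g_e\ell'_e$ *essential*.

### 4.2. From a true formula to a balanced CStree

**Proposition 4.1.** *If $\Phi$ is true, then $G_\Phi=G_\varnothing(\mathcal T)$ for a balanced binary CStree $\mathcal T$.*

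*Proof.* Fix non-constant functions $F_y$ witnessing the truth of $\Phi$. For an outcome $\mathbf x$, let $\sigma$ be the assignment $\mathbf x_W$ extended by the $F_y$.

For each link of type III or IV choose $\zeta_e\in\{0,1\}^{Z_e}$ with value $1$ at $z_e$, in such a way that $\zeta_e$ and $\zeta_{e'}$ differ at $z_{ee'}$. Call $e$ *active* if $\mathbf x_{Z_e}=\zeta_e$. All active links belong to the same group. We say that $\mathbf x$ is in *mode $\varepsilon$* if a link of type III with parameter $\varepsilon$ is active, and that $\mathbf x$ is *ordinary* otherwise. This is determined by $\mathbf x_Z$.

For ordinary $\mathbf x$, we split $\{u^0,u^1\}\cup L\cup O$ into two *sides*, with $u^\varepsilon$ on side $\varepsilon$.

- If no link is active, put all of $L\cup O$ on side $x_{w_0}$.
- If a link of the clause (4) is active, let $i$ be the first index with $\sigma(\xi_i)\ne\beta_i$. It exists because $\sigma$ satisfies the clause. Side $0$ consists of $u^0$ and the vertices $o_{\xi_j},\xi_j^{\sigma(\xi_j)}$ with $j\le i$. Side $1$ is the rest.

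The sides depend only on $\mathbf x_{Z\cup W}$. For every $\xi$, the vertices $o_\xi$ and $\xi^{\sigma(\xi)}$ are on the same side. So are the two ends of every active link.

We now define the sets $P_r(\mathbf x)$ and check that they are cliques of $\Gamma_{\mathbf x}$. Each rule below consults only coordinates in the set that it returns, so (2) holds.

*The vertices in $Q\cup\{\hat u,\hat v,u^0,u^1\}$* always have their full parent sets from $G_\Phi$. These are cliques.

*The vertices in $L\cup\{v^0,v^1\}\cup O$.* Let $\mathbf x$ be ordinary. For $r\in L\cup O$, let $P_r(\mathbf x)$ consist of $Q$ and the earlier vertices on the side of $r$. Put $P_{v^\delta}(\mathbf x)=(Q\setminus S^\delta)\cup\{\hat v\}$ for $\delta=0,1$. Each side forms a clique together with $Q$, so all these sets are cliques.

Let $\mathbf x$ be in mode $\varepsilon$. For $r\in L$, let $P_r(\mathbf x)$ consist of $Q\cup\{\hat v\}$ and the earlier vertices of $L$. Then $Q\cup\{\hat v\}\cup L$ is a clique. Give $v^0,v^1$ their full parent sets from $G_\Phi$. Put $P_{o_\xi}(\mathbf x)=Q\cup L$, with the following exception for $y\in Y$:
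$$P_{o_y}(\mathbf x)=(Q\setminus S^\varepsilon)\cup L\cup\{v^\varepsilon\}\quad\text{if}\quad \big(x_{s_y^{1-\varepsilon}},x_{y^0},x_{y^1}\big)=(1,\varepsilon,\varepsilon).\tag{6}$$
These sets are again cliques.

*The vertices $k_y$.* Let $\beta=F_y(\mathbf x_{W_y})$ and $\delta=x_{y^\beta}$. Let $P_{k_y}(\mathbf x)$ be
$$W_y\cup\{o_y,\,y^\beta,\,s_y^{1-\delta}\},\qquad\text{together with } s_y^\delta\text{ if }x_{s_y^{1-\delta}}=0 .$$
For ordinary $\mathbf x$, this is a clique because $o_y$ and $y^\beta$ are on the same side. In mode $\varepsilon$, the set $Q\cup L\cup\{o_y\}$ is a clique unless (6) applies. If (6) applies, then $\delta=\varepsilon$ and $s_y^\varepsilon$ is omitted, so we again have a clique.

*The vertices $g_e$.* Define a context $\tau_e$, supported in $K_e\cup\{\ell_e\}$, as follows.

- Type I: $x_w=\beta$.
- Type II: $x_{s^0_y}=x_{s^1_y}=0$.
- Type III: $\mathbf x_{Z_e}=\zeta_e$, together with the condition in (6).
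- Type IV: $\mathbf x_{Z_e}=\zeta_e$.

If $\mathbf x$ extends $\tau_e$, put $P_{g_e}(\mathbf x)=K_e\cup\{\ell_e,\ell'_e\}$. For type I this is a clique, since either $o_w,w^\beta$ are on the same side or $P_{o_w}(\mathbf x)=Q\cup L$. For type II, both $s_y^0$ and $s_y^1$ lie in $P_{k_y}(\mathbf x)$. For type III, (6) applies. For type IV, the two ends are on the same side.

If $\mathbf x$ does not extend $\tau_e$, put $P_{g_e}(\mathbf x)=K_e\cup\{\ell_e\}$, except that an inactive link of type III gets $Z_e\cup\{\ell_e\}$. For an active link of type III this is a clique, because in mode $\varepsilon$ the vertex $o_y$ is adjacent to all of $(Q\setminus S^\varepsilon)\cup L$. In the other cases the set is a clique at every outcome.

*The pins* always have their pinned pair as parent set. By the rules above, every pinned pair is an edge of every local graph.

By Lemma 2.4 the resulting CStree is balanced, and its local DAGs are subgraphs of $G_\Phi$. It remains to check that every edge occurs. The edges into $L\cup\{v^0,v^1\}\cup O$ occur either when no link is active, for a suitable value of $x_{w_0}$, or in one of the two modes. All these cases arise: no link is active when every $x_{z_e}=0$, and both modes occur because $Y\ne\varnothing$. The edges into $k_y$ occur because $F_y$ is non-constant. The edges into $g_e$ occur on $[\tau_e]$. Lemma 2.5 gives $G_\varnothing(\mathcal T)=G_\Phi$. ∎

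### 4.3. From a balanced CStree to a true formula

For the converse we make no assumption on the ordering or on the state spaces. The argument uses only chordality of the local graphs and Lemmas 2.3, 2.5 and 2.7. Step 4 is a local-graph version of the strengthened intersection rule for CStrees in [ADV24, Proposition 4.6].

**Proposition 4.2.** *Let $\mathcal T$ be a balanced CStree on the vertex set of $H_\Phi$, with any ordering and any state spaces. If $H(\mathcal T)\subseteq H_\Phi$ and $H(\mathcal T)$ contains all essential edges, then $\Phi$ is true.*

*Proof.* All local graphs are chordal subgraphs of $H_\Phi$, and each essential edge lies in one of them.

**Step 1.** *Every pinned pair $\{i,j\}$ is an edge of every local graph.*

Let $h,h'$ be its pins. Each of the edges $hi,hj$ lies in a maximal clique of some local graph, and these cliques are contained in $\{h,i,j\}$. By Lemma 2.7, $\{h,i,j\}$ is connected in every $\Gamma_{\mathbf x}$. The same holds for $\{h',i,j\}$. If $ij$ were missing from $\Gamma_{\mathbf x}$, then $i,h,j,h'$ would be a chordless cycle.

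**Step 2.** *For each link $e$ there is a context $\kappa_e$ with support $K_e$ such that $\{\ell_e,g_e,\ell'_e\}$ is connected in $\Gamma_{\mathbf x}$ for all $\mathbf x\in[\kappa_e]$.*

Choose $\mathbf y$ with $g_e\ell'_e\in\Gamma_{\mathbf y}$, and put $\kappa_e=\mathbf y_{K_e}$. The common neighbors of $g_e$ and $\ell'_e$ in $H_\Phi$ lie in $K_e\cup\{\ell_e\}$. By Lemma 2.3(b), the edge $g_e\ell'_e$ is present at every outcome that agrees with $\mathbf y$ on this set. By Step 1, the three vertices are connected at these outcomes. By Lemma 2.3(c), they stay connected when the coordinate $\ell_e$ is changed.

**Step 3.** *Let $I$ consist of $O$ and all vertices $k_y$ and $g_e$. No local graph contains*

*(a) a path from $u^0$ to $u^1$ with interior in $I\cup L$, or*

*(b) a path from $s_y^\varepsilon$ to $v^\varepsilon$ with interior in $I$.*

In both cases the endpoints are non-adjacent in $H_\Phi$. By Step 1 they are both adjacent to $\hat u$ in case (a), and to $\hat v$ in case (b). This vertex has no neighbor in the permitted interior. Together with a shortest such path, it would form a chordless cycle of length at least four.

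**Step 4.** *For each $y\in Y$ there are values of the coordinates $s_y^0,s_y^1$ such that $k_y$ is adjacent to $y^0$ or $y^1$ at every outcome with these values.*

Write $k=k_y$ and $s^\varepsilon=s^\varepsilon_y$. Let $g$ be the vertex of the type II link for $y$. Let $B_{\mathbf x}$ be the set of vertices outside $\{k,g\}$ that are joined to $k$ in $\Gamma_{\mathbf x}$, either directly or through $g$. Repeated use of Lemma 2.3(a) shows that
$$B_{\mathbf x}\text{ is unchanged when coordinates outside }B_{\mathbf x}\cup\{k,g\}\text{ are changed.}\tag{7}$$

For $\varepsilon=0,1$, let $e$ be the type III link for $(y,\varepsilon)$, and let $\lambda^\varepsilon$ be the restriction of $\kappa_e$ to $\{s^{1-\varepsilon},y^0,y^1\}$. We claim that
$$\mathbf x\in[\lambda^\varepsilon]\quad\Longrightarrow\quad s^\varepsilon\notin B_{\mathbf x}.\tag{8}$$
No vertex of $Z$ is adjacent to $k$ or $g$ in $H_\Phi$. By (7), we may therefore assume $\mathbf x\in[\kappa_e]$. Then $ko_y$ is an edge and $\{o_y,g_e,v^\varepsilon\}$ is connected. If $s^\varepsilon\in B_{\mathbf x}$, we obtain a path excluded by Step 3(b). This proves (8).

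Now give $s^1$ its value in $\lambda^0$, and give $s^0$ its value in $\lambda^1$. Let $\mathbf x$ have these values, and suppose that $y^0,y^1\notin B_{\mathbf x}$. By (7) we can change the coordinates $y^0,y^1$ so as to reach $[\lambda^0]$, or to reach $[\lambda^1]$, without changing $B_{\mathbf x}$. By (8), neither $s^0$ nor $s^1$ lies in $B_{\mathbf x}$.

By (7) again, we can change the coordinate $s^1$ to the value supplied by Step 2 for the type II link, still without changing $B_{\mathbf x}$. Then $\{s^0,g,k\}$ is connected, so $s^0\in B_{\mathbf x}$. This is a contradiction.

Thus $y^0$ or $y^1$ lies in $B_{\mathbf x}$. Neither is adjacent to $g$ in $H_\Phi$, so one of them is adjacent to $k$.

**Step 5.** *The formula is true.*

Fix an outcome that has the values of Step 4 for all $y\in Y$. For $\sigma\in\{0,1\}^W$, obtain $\mathbf x^\sigma$ from it by giving each coordinate $w\in W$ the value $\kappa_e$, where $e$ is the type I link for $(w,\sigma(w))$. Let $F_y(\sigma)$ be the least $\beta$ such that $k_y$ is adjacent to $y^\beta$ in $\Gamma_{\mathbf x^\sigma}$. The neighbors of $k_y$ in $W$ lie in $W_y$. By Lemma 2.3(a), $F_y(\sigma)$ therefore depends only on $\sigma|_{W_y}$.

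Extend $\sigma$ by $\sigma(y)=F_y(\sigma)$. For every $\xi\in W\cup Y$, the vertices $o_\xi$ and $\xi^{\sigma(\xi)}$ are joined in $\Gamma_{\mathbf x^\sigma}$ by a path with interior in $I$. For $\xi\in W$ this is Step 2. For $\xi\in Y$ the path passes through $k_\xi$. Such paths continue to exist when coordinates in $Z$ are changed, by Steps 1 and 2 and Lemma 2.3(a).

Suppose that $\sigma$ extends a forbidden assignment (4). The control sets of the links of this clause are pairwise disjoint subsets of $Z$. We can thus change $\mathbf x^\sigma$ on $Z$ so that it extends all their contexts $\kappa_e$ at once. By Step 2, every pair in (5) is then joined, directly or through its link vertex. Combining these connections with those of the previous paragraph gives a path from $u^0$ to $u^1$ with interior in $I\cup L$. This contradicts Step 3(a). Hence the functions $F_y$ witness the truth of $\Phi$. ∎

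### 4.4. Main results

*Proof of Theorem 1.1.* If $\Phi$ is true, then $G_\Phi$ and $H_\Phi$ are realizable with binary variables, by Proposition 4.1 and Lemma 2.5. If either graph is realizable with any state spaces, then $H(\mathcal T)=H_\Phi$ for a balanced $\mathcal T$, and $\Phi$ is true by Proposition 4.2. So all four problems are NEXP-hard.

For membership, suppose a graph on $p\ge2$ vertices is realizable. For each edge, choose an outcome whose local graph contains it. Restrict every variable to the states occurring in these outcomes, retaining at least two states. The restricted maps $P_k$ still satisfy (2). Their local DAGs are perfect and have the same union as before. Hence $p^2$ states per variable suffice.

We can therefore guess the state spaces, the ordering in the undirected case, and the maps $P_k$ on at most $p^{2p}$ outcomes. Condition (2), perfectness and the union of the local DAGs can be checked in exponential time. By Lemmas 2.4 and 2.5, this verifies realizability. In the binary case the same procedure applies with fixed state spaces. ∎

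**Corollary 4.3.** *None of the problems in Theorem 1.1 belongs to NP or to coNP.*

*Proof.* The nondeterministic time hierarchy theorem [SFM78] gives $\mathrm{NP}\ne\mathrm{NEXP}$, which excludes NP. Membership in coNP would give $\mathrm{NP}\subseteq\mathrm{NEXP}\subseteq\mathrm{coNP}$. Then $\mathrm{NP}=\mathrm{coNP}$, and again $\mathrm{NP}=\mathrm{NEXP}$. ∎

*Proof of Theorem 1.2.* Given $\Phi$, define a binary CStree $\mathcal S$ with the ordering of $G_\Phi$. We use the contexts $\tau_e$ from the proof of Proposition 4.1, which do not depend on the functions $F_y$.

- A pin always has its pinned pair as parent set.
- For $g_e$, read the coordinates in $\mathrm{supp}(\tau_e)$ in a fixed order, those in $Z$ first. Stop at the first disagreement with $\tau_e$. The parent set consists of the coordinates read, together with $\ell'_e$ if there was no disagreement.
- All other parent sets are empty.

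The tree $\mathcal S$ has polynomially many stages, and every essential edge occurs in one of its local graphs. Take $H=H_\Phi$.

If $\Phi$ is true, let $\mathcal T$ be the tree of Proposition 4.1. At every outcome, each parent set of $\mathcal S$ is contained in the corresponding parent set of $\mathcal T$. So the stages of $\mathcal T$ refine those of $\mathcal S$, and $\mathcal M(\mathcal S)\subseteq\mathcal M(\mathcal T)\subseteq\mathcal M(H)$.

Conversely, suppose these inclusions hold for a balanced $\mathcal T$ with any ordering. Then $H(\mathcal S)\subseteq H(\mathcal T)\subseteq H_\Phi$. By Lemma 2.5, $H(\mathcal S)$ contains all essential edges. Proposition 4.2 shows that $\Phi$ is true. This proves hardness of both versions.

For membership, guess a balanced binary CStree $\mathcal T$ and check that $H(\mathcal T)\subseteq H$. By [ADV24, Theorem 5.3], the ideal of $\mathcal M(\mathcal T)$ is generated by binomials of the form $p_{\mathbf x}p_{\mathbf y}-p_{\mathbf x'}p_{\mathbf y'}$. It therefore suffices to check that each such binomial vanishing on $\mathcal M(\mathcal T)$ also vanishes on $\mathcal M(\mathcal S)$.

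Modulo the sum-to-one conditions, distinct labels of a CStree are non-constant and non-proportional affine-linear forms. By unique factorization, a binomial of this form vanishes on a CStree model exactly when its two terms give the same monomial in the labels. There are at most $2^{4p}$ binomials to test, so the check takes exponential time. ∎
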